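# When Do Transformers Need an Eigengap? A Sharp Depth Threshold for PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can be programmed to perform Principal Component Analysis (PCA), but the known guarantees for eigenvectors deteriorate as two eigenvalues approach each other. We ask whether the network really has to grow as the eigengap $\Delta$ shrinks. For ReLU-attention Transformers on $d$-dimensional data, the answer changes abruptly with the depth $L$. If $3^L<d(d-1)$, the size must grow as a power of $1/\Delta$, even with arbitrary real weights. If $3^L\ge\frac94d(d-1)$, one fixed architecture recovers all principal components to a prescribed accuracy for every $\Delta>0$. This locates the critical depth within one layer for all $d\ge3$, and exactly for infinitely many $d$. At fixed accuracy, width polynomial in $d$ suffices $O(\log\log d)$ layers above the threshold. Consequently, pre-training on $n$ instances achieves error $\tilde O(\mathrm{poly}(d)/n)$ under every distribution with almost surely distinct eigenvalues. For Softmax attention, four layers suffice in every dimension.

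## 1 Introduction

A Transformer that reads a whole dataset can be viewed as an algorithm acting on that dataset. This view has produced approximation and generalization guarantees for in-context regression [1]. He, Cao, Chen, Wu, Fan and Liu [10] extended it to unsupervised learning. They construct a ReLU-attention Transformer that runs the Power Method on a data matrix $X$, and show that supervised pre-training learns the principal components of $X$.

Their guarantees assume that the leading eigenvalues of $XX^\top$ are separated by some $\Delta>0$. The error for $k$ components contains a product of $k$ factors of the form $5\lambda_i/\Delta$, which must be offset by a larger network. Some dependence on $\Delta$ looks inevitable, since eigenvectors are discontinuous where eigenvalues collide. However, this discontinuity only forces the *weights* to grow. It leaves open whether the *architecture*, and with it the number of pre-training instances, must grow too. We therefore ask:

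> Can one Transformer architecture perform PCA at every eigengap? If so, how deep must it be?

**Contributions.** Our results are the following.

1. We show that such an architecture exists, and that its least depth is $\lceil\log_3 d(d-1)\rceil$ or one more (Theorem 2.1). Below the threshold, a Transformer of any fixed size becomes no better than a constant predictor as $\Delta\to0$. The lower bound is unconditional and holds on average over rotation-invariant inputs.

2. We give an algorithm that reaches the threshold with polynomial width, up to $O(\log\log d)$ layers (Theorem 3.1). Its main ingredient is an explicit formula that turns any full-rank matrix into one with the same polar factor and condition number at most $25/2$.

3. We obtain a pre-training rate of $\tilde O(\mathrm{poly}(d)/n)$ with no bound on the eigengap or on the size of the data (Theorem 3.2). We also show that the threshold separates ReLU attention from Softmax attention (Proposition 2).

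### 1.1 Related Works

**Transformers and PCA.** The closest work is [10], whose architecture we use. Its pre-training rate is $n^{-1/5}$ for fixed dimension and eigengap, with constants exponential in $d$. Wu, Zhang and Cao [20] prove that gradient descent drives a looped linear Transformer with layer normalization to the Power Method. Maulen-Soto and Boyer [18] study attention layers that recover a principal component. These works do not address architectures that are uniform in the eigengap.

**Depth of Transformers.** Lai, Lim and Liu [13] observed that ReLU Transformers are piecewise polynomial, with each attention layer being cubic. We count the pieces by the method of [2, 9]. Known depth lower bounds for Transformers include those of [19], which are conditional, and of [6], which concern decoders of limited dimension and precision. Our bound applies to unmasked attention with unlimited precision.

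**Degenerate Matrices and Gap-Free Algorithms.** Lax [14] wrote the discriminant of a symmetric matrix as a sum of squares, using the maximal minors of the commutator map. Domokos [8] notes, by restricting to diagonal matrices, that no nonzero polynomial of degree below $d(d-1)/2$ vanishes on all symmetric matrices with a repeated eigenvalue. Our lower bound starts from a quantitative analogue of this observation for singular values. Our upper bound uses minors of all orders of Lax's map.

The existence of *some* gap-free procedure in real arithmetic follows from classical decision methods for real closed fields; see [3]. The question here is the exact degree and depth required. Diakonikolas, Tzamos and Kane [7] give a strongly polynomial approximate eigendecomposition, whose guarantee concerns the quadratic form rather than individual eigenvectors. Cayley–Hamilton formulas for the polar decomposition appear in [12].

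**Notations.** We write $[n]=\{1,\dots,n\}$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. The ReLU is $\sigma$, and $\mathrm{clip}(t)=\sigma(t+1)-\sigma(t-1)-1$ truncates $t$ to $[-1,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Throughout, $N\ge d\ge3$ and $X\in\mathbb R^{d\times N}$. The matrix $A=XX^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. We set
$$\mathrm{gap}(X)=\min_{i<d}(\lambda_i-\lambda_{i+1}),\qquad E_i(X)=v_iv_i^\top .$$

**Organizations.** Section 2 establishes the threshold. Section 3 treats polynomial width and pre-training. Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 The Depth Threshold for PCA

Section 2.1 defines the model and the critical depth. Section 2.2 describes the algorithm behind our constructions, and Section 2.3 states the results.

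### 2.1 The Transformers

**Definition 1 (Transformer [1, 10]).** For $H\in\mathbb R^{D\times N}$, let
$$\mathrm{Attn}(H)=H+\frac1N\sum_{j=1}^M(V_jH)\,\sigma\big((Q_jH)^\top K_jH\big),\qquad \mathrm{FC}(H)=H+W_2\,\sigma(W_1H),$$
where $V_j,Q_j,K_j\in\mathbb R^{D\times D}$ and $W_1,W_2^\top\in\mathbb R^{D'\times D}$. A layer is $\mathrm{FC}\circ\mathrm{Attn}$. An $L$-layer Transformer applies $L$ layers to $\begin{bmatrix}X\\P\end{bmatrix}$, where the auxiliary matrix $P$ does not depend on $X$. From the final state $H^L$ it returns $TF_\theta(X)=\tilde W_0H^L\tilde W_1$. Its *width* is $W=\max\{D,D',M\}$ and its *size* is $S=N^2W$.

We read the output as a $d\times d$ matrix, or as a list of such matrices $TF_\theta(X)_i$. The targets are the projectors $E_i$, as in the eigenspace loss of [10]. This removes the arbitrary sign of $v_i$.

**Definition 2 (Critical Depth).** Let $\mathbb X_\Delta=\{X:\|X\|_2\le1,\ \mathrm{gap}(X)\ge\Delta\}$. A depth $L$ is *gap-free at accuracy $\epsilon$* if there is a width $W$ such that, for every $\Delta>0$, some $L$-layer Transformer of width at most $W$ satisfies
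$$\|TF_\theta(X)-E_1(X)\|_2\le\epsilon\quad\text{for all }X\in\mathbb X_\Delta .$$
The least such depth is denoted by $L^*(d,N,\epsilon)$.

**Remark 1.** The constant output $I/2$ has error exactly $1/2$, so only $\epsilon<1/2$ is of interest. We place no bound on the weights or on $P$. With such bounds, a fixed architecture would be uniformly Lipschitz on the unit ball, and no depth would be gap-free.

### 2.2 The Commutator Method

Put $m=d(d-1)/2$. Fix orthonormal bases of the spaces of skew-symmetric and of symmetric $d\times d$ matrices. The commutator map
$$T:B\mapsto AB-BA$$
sends the first space to the second. We identify it with an $(m+d)\times m$ matrix, whose entries are linear in $A$. Its polar factor retains the eigenvectors of $A$ and their order, and discards the eigenvalues.

**Lemma 2.1.** *Let $\mathrm{gap}(X)>0$. The singular values of $T$ are $\lambda_i-\lambda_j$ for $i<j$. Its polar factor $O=T(T^\top T)^{-1/2}$ satisfies*
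$$R:=\frac{d+1}2I-\sum_B B\cdot O(B)=\sum_{i=1}^d i\,E_i,\qquad Z-OO^\top(Z)=\sum_{i=1}^d\langle E_i,Z\rangle E_i . \tag{1}$$
*Here $B$ runs over the skew-symmetric basis, and $Z$ is any symmetric matrix.*

When the gap is small, $T$ can be arbitrarily ill-conditioned. We correct this with its minors. Let $z_k$ be the vector of all $k\times k$ minors of $T$, with $z_0=1$, and define
$$e_k=\|z_k\|_2^2,\qquad e_{m+1}=0,\qquad G_k=\tfrac12\nabla_Te_k .$$
The gradient treats all entries of $T$ as free variables.

**Lemma 2.2.** *Let $T$ be any real matrix with $m$ columns and rank $m$. Then $\|G_k\|_2^2\le e_{k-1}e_k$ for $k\in[m]$, and the matrices*
$$F_0=\sum_{k=1}^m\frac{G_k}{\sqrt{e_{k-1}e_k}},\qquad F=\sum_{k=1}^m\Big(1-\frac{e_{k-1}e_{k+1}}{e_k^2}\Big)\frac{G_k}{\sqrt{e_{k-1}e_k}} \tag{2}$$
*have the same polar factor as $T$. The singular values of $F_0$ lie in $[1/2,m]$, and those of $F$ lie in $[2/5,5]$.*

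The two lemmas give an algorithm in which no iteration count depends on the spectrum.

> **Algorithm 1: The Commutator Method**
>
> **Data:** a matrix $X$ with $\mathrm{gap}(X)>0$.
>
> 1. Form $A=XX^\top$ and the commutator map $T$.
> 2. Compute the polynomials $e_k$ and $G_k$, and form $F$ by (2).
> 3. Starting from $F/6$, approximate $O$ by the Newton–Schulz iteration $O\leftarrow\frac12(3O-OO^\top O)$ [11].
> 4. Recover $E_1,\dots,E_d$ from (1).

### 2.3 Theoretical Results

**Theorem 2.1 (The Depth Threshold).** *For all $N\ge d\ge3$ and $0<\epsilon<1/2$,*
$$\big\lceil\log_3 d(d-1)\big\rceil\ \le\ L^*(d,N,\epsilon)\ \le\ \Big\lceil\log_3\tfrac94d(d-1)\Big\rceil .$$

**Remark 2.** Neither bound depends on $N$ or $\epsilon$, and they differ by at most one. They both equal $L$ whenever $3^{L-1}<d(d-1)\le4\cdot3^{L-2}$, which happens for infinitely many $d$. For example, the critical depth is exactly $5$ for $d=10$ and exactly $8$ for $d=54$.

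The theorem follows from two stronger statements. The first uses the following inputs.

**The Hard Distribution.** Fix $k\in[d-1]$ and $0<\Delta\le1/(32d)$. For $j\in[d-1]$, draw $\tau_j$ independently and uniformly from $[\frac34-\frac{2j-1}{4d},\frac34-\frac{2j-2}{4d}]$. Put
$$s(\tau,t)=(\tau_1,\dots,\tau_{k-1},\ \tau_k+t,\ \tau_k-t,\ \tau_{k+1},\dots,\tau_{d-1}).$$
Let $\nu_{k,\Delta}$ be the law of $U[\mathrm{diag}\,s(\tau,\Delta),0]V^\top$, where $U$ and $V$ are independent Haar orthogonal matrices. All singular values lie in $[1/4,1]$, and consecutive ones differ by at least $2\Delta$. Hence $\nu_{k,\Delta}$ is supported on $\mathbb X_\Delta$.

**Theorem 2.2 (Below the Threshold).** *Let $L\ge1$ and $3^L<d(d-1)$. Every $L$-layer Transformer of size $S$ satisfies*
$$\mathbb E_{X\sim\nu_{k,\Delta}}\min\Big\{1,\ \Big\|TF_\theta(X)-\sum_{i\le k}E_i(X)\Big\|_2\Big\}\ \ge\ \frac12-S^{CLd^2}\Delta^{1/(18d^3)} .$$

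**Remark 3.** In particular, error $0.49$ requires $S\ge\Delta^{-c/(Ld^5)}$. By conditioning, the bound also covers the random auxiliary matrices of [10].

**Theorem 2.3 (Above the Threshold).** *Let $3^L\ge\frac94d(d-1)$ and $\epsilon>0$. There is a width $W(d,\epsilon)$ such that, for every $\Delta>0$, some $L$-layer Transformer of that width satisfies*
$$\max_{i\in[d]}\|TF_\theta(X)_i-E_i(X)\|_F\le\epsilon\quad\text{whenever }\mathrm{gap}(X)\ge\Delta .$$

Both theorems reflect an algebraic threshold, which is exact in every dimension.

**Proposition 1.** *Fix $0<\epsilon<1$. Call a family of polynomials in $X$ sufficient if $\|E_1(X)-E_1(X')\|_2\le\epsilon$ whenever $X$ and $X'$ have positive gap and give each member of the family the same sign. A finite sufficient family of degree at most $r$ exists if and only if $r\ge d(d-1)$.*

He et al. [10] compare ReLU and Softmax attention experimentally, and leave the Softmax theory open. On our question the two models differ.

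**Proposition 2.** *Replace $\frac1N\sigma(\cdot)$ in the attention layer by the column-wise Softmax. Then depth $4$ is gap-free at every accuracy $\epsilon>0$, for all $N\ge d\ge3$.*

Thus, for $d\ge10$, four Softmax layers perform PCA at a size independent of $\Delta$, while four ReLU layers need a size that grows as a power of $1/\Delta$.

## 3 Learning PCA without an Eigengap

The network of Theorem 2.3 is very wide. This section obtains polynomial width at nearly the same depth, and applies the result to pre-training.

### 3.1 Problem Setup

We observe $n\ge3$ independent instances $X^{(1)},\dots,X^{(n)}$ from a distribution $\mathcal D$, labeled with their eigenprojectors. The loss is
$$\mathcal L(\theta;X)=\min\Big\{1,\ \Big(\sum_{i=1}^d\|TF_\theta(X)_i-E_i(X)\|_F^2\Big)^{1/2}\Big\}.$$
The architecture, $P$ and $\tilde W_1=(1,0,\dots,0)^\top$ are fixed in advance. All other weights range over $\mathbb R$. Since a minimizer need not exist, we call $\hat\theta$ an *ERM solution* if
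$$\sum_{j=1}^n\mathcal L(\hat\theta;X^{(j)})\le\inf_\theta\sum_{j=1}^n\mathcal L(\theta;X^{(j)})+\frac1n. \tag{3}$$

**Assumption 1 (Problems for Pre-training).** Under $\mathcal D$, we have $\mathrm{gap}(X)>0$ almost surely.

Every distribution with a density on $\mathbb R^{d\times N}$ satisfies this assumption.

### 3.2 Theoretical Results

**Theorem 3.1 (Transformer Approximation of the Commutator Method).** *For $0<\epsilon\le1/2$, there is an architecture of width at most $d^C$ and depth*
$$L\le2\log_3d+C\Big(\log\log\frac d\epsilon+\frac{\log(1/\epsilon)}{\log d}\Big),$$
*together with a one-parameter family of weights $\theta_\beta$, with the following property. If $0<\Delta\le1$ and $\beta\ge(d/\epsilon)^C\Delta^{-8m}$, then*
$$\max_{i\in[d]}\|TF_{\theta_\beta}(X)_i-E_i(X)\|_F\le\epsilon\quad\text{whenever }\mathrm{gap}(X)\ge\Delta .$$

**Remark 4.** For $d^{-O(1)}\le\epsilon<1/2$ the depth is $2\log_3d+O(\log\log d)$. By Theorem 2.1, the leading term is optimal among gap-free architectures of any width.

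**Theorem 3.2.** *Use the architecture of Theorem 3.1 with $\epsilon=1/(dn^2)$. Under Assumption 1, with probability at least $1-\xi$, every ERM solution satisfies*
$$\mathbb E_{X\sim\mathcal D}\,\mathcal L(\hat\theta;X)\le\frac{d^C\log^4(nN)+C\log(1/\xi)}{n}.$$

**Remark 5.** The bound covers all $d$ components and contains no parameter of $\mathcal D$. No such guarantee is possible below the threshold. By Theorem 2.2, for every architecture with $3^L<d(d-1)$, however large, some $\mathcal D$ satisfying Assumption 1 gives every choice of weights a risk of at least $0.49$.

## 4 Discussions

Our results have the following limitations. **(1)** As in [10], arithmetic is exact. Unlike in [10], the weights are unbounded, and we do not claim that the constructions are numerically stable. **(2)** Theorem 2.2 takes effect at very small gaps, of order $S^{-CLd^5}$. It does not predict failure on typical data, and we report no experiments. **(3)** Theorem 3.2 concerns ERM rather than gradient descent.

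Natural next steps are **(1)** to settle the remaining layer in Theorem 2.1, **(2)** to find the true exponent of $1/\Delta$ below the threshold, and **(3)** to determine the effect of layer normalization, which destroys the piecewise polynomial structure.

# SUPPLEMENTARY MATERIAL

## A Additional Theoretical Background

We use four published results.

**Fact A.1 (Remez inequality [5]).** Let $K\subset\mathbb R^n$ be a convex body, and let $\Omega\subset K$ have positive volume $|\Omega|$. Every polynomial $p$ of degree at most $r$ satisfies $\sup_K|p|\le(4n|K|/|\Omega|)^r\sup_\Omega|p|$.

**Fact A.2 (Warren's bound; see [9]).** Any $S\ge n$ polynomials of degree at most $r$ on $\mathbb R^n$ realize at most $(8erS/n)^n$ sign vectors in $\{-,0,+\}^S$.

**Fact A.3 (Determinants [17]).** The determinant of an $n\times n$ matrix is an entry of a product of $O(n)$ matrices of order $n^{O(1)}$, whose entries are affine functions of the given matrix.

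**Fact A.4 (Consistent learning [4]).** Consider a semialgebraic family of sets of VC dimension at most $v$, where $v\ge1$, and $n\ge3$ i.i.d. points. With probability at least $1-\xi$, every set in the family containing none of the points has probability at most $C(v\log n+\log(1/\xi))/n$.

We also use Markov's inequality for the derivative of a polynomial, Newton's inequalities, the Davis–Kahan theorem, and universal approximation by one-hidden-layer ReLU networks [15].

**Registers.** In our ReLU constructions, the first row of $P$ is $(1,0,\dots,0)$ and the other rows are zero. We call the entries of the first column in these other rows *registers*.

**Lemma A.1.** *The first layer can write $A$ into the registers using $2d^2$ heads. Each later attention layer can add to the registers any sum of terms $\ell\cdot\sigma(q)$, using one head per term. Here $\ell$ is affine and $q$ has degree at most two in the registers. Each FC layer can add the output of any one-hidden-layer ReLU network of the registers.*

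*Proof.* Take two heads with $(j,i)$ score $\pm X_{bj}\mathbb 1\{i=1\}$ and value $\pm NX_{aj}$. Together they add $A_{ab}$ to a chosen register and leave the other columns unchanged.

Let all later weights read and write only rows of $P$. These rows then remain zero outside the first column. If $h$ is their first column, a head adds $\frac1NVh\,\sigma(h^\top Q^\top Kh)$ to $h$, and an FC layer adds $W_2\sigma(W_1h)$. The claims follow because one entry of $h$ is the constant $1$. ∎

In particular, one layer can overwrite the registers with any cubic polynomials of them. This costs two heads per monomial, and one more head to erase the old values.

## B Proofs

### B.1 Proof of Lemma 2.1

For $i<j$, let
$$B_{ij}=\frac{v_iv_j^\top-v_jv_i^\top}{\sqrt2},\qquad B^+_{ij}=\frac{v_iv_j^\top+v_jv_i^\top}{\sqrt2}.$$
The $B_{ij}$ form an orthonormal basis of the skew-symmetric matrices. The $B^+_{ij}$ and the $E_i$ together form one of the symmetric matrices. Direct calculation gives $T(B_{ij})=(\lambda_i-\lambda_j)B_{ij}^+$. This is a singular value decomposition, so $O(B_{ij})=B_{ij}^+$. The second identity in (1) follows.

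By bilinearity, $\sum_BB\cdot O(B)$ does not depend on the orthonormal basis. Since $B_{ij}B^+_{ij}=\frac12(E_i-E_j)$, it equals $\sum_i(\frac{d+1}2-i)E_i$. This proves the first identity. ∎

### B.2 Proof of Lemma 2.2

The Cauchy–Binet formula and its derivative give
$$\det(yI+T^\top T)=\sum_{k=0}^me_ky^{m-k},\qquad T\,\mathrm{adj}(yI+T^\top T)=\sum_{k=1}^mG_ky^{m-k}. \tag{4}$$
So every $G_k$ is diagonal with respect to the singular vectors of $T$.

Fix a singular value $\mu$ of $T$. Let $u_k$ be the $k$-th elementary symmetric polynomial of the other $m-1$ squared singular values, with $u_{-1}=u_m=0$. By (4), we have $e_k=u_k+\mu^2u_{k-1}$, and the diagonal entry of $G_k/\sqrt{e_{k-1}e_k}$ corresponding to $\mu$ is
$$g_k=\frac{\mu u_{k-1}}{\sqrt{e_{k-1}e_k}}>0 .$$
Set $\pi_k=\mu^2u_{k-1}/e_k$ and $t_k=\sqrt{e_k/e_{k-1}}$. Newton's inequalities for $(u_k)$ and $(e_k)$ give
$$0=\pi_0\le\dots\le\pi_m=1,\qquad t_1\ge\dots\ge t_m>t_{m+1}=0 .$$
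The definitions give $g_k=\frac{t_k}\mu\pi_k=\frac\mu{t_k}(1-\pi_{k-1})$. Since $\pi_k+(1-\pi_{k-1})\ge1$, it follows that
$$g_k^2=\pi_k(1-\pi_{k-1}),\qquad \frac{\mu t_k}{\mu^2+t_k^2}\le g_k\le\min\Big\{\frac{t_k}\mu,\frac\mu{t_k}\Big\}\le1. \tag{5}$$

Choose $j$ with $\pi_{j-1}<\frac12\le\pi_j$. Then $g_j\ge\frac12$, and hence $\mu/2\le t_j\le2\mu$. In particular $\frac12\le\sum_kg_k\le m$. This proves the claims about $G_k$ and $F_0$.

The coefficient in $F$ is $c_k=1-t_{k+1}^2/t_k^2$, which satisfies
$$\frac{t_k-t_{k+1}}{t_k}\le c_k\le2\,\frac{t_k-t_{k+1}}{t_k}.$$
By (5) and telescoping,
$$\sum_kc_kg_k\ge\sum_{k\ge j}\frac{\mu(t_k-t_{k+1})}{\mu^2+t_j^2}=\frac{\mu t_j}{\mu^2+t_j^2}\ge\frac25 .$$
For the upper bound, split the indices into three groups.

- If $t_k\le\mu$, then $c_kg_k\le2(t_k-t_{k+1})/\mu$. These terms sum to at most $2$.
- If $t_{k+1}>\mu$, then $c_kg_k\le2\mu(1/t_{k+1}-1/t_k)$. These terms also sum to at most $2$.
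- At most one index remains, and it contributes at most $1$.

Thus all diagonal entries of $F$ lie in $[2/5,5]$. They are positive, so the polar factor is unchanged. ∎

### B.3 Proof of Theorem 2.2

We compare two inputs on opposite sides of a random matrix with a repeated singular value. Their targets differ by $1$. We show that, with high probability, the network follows the same polynomial branch on both and returns nearly the same output.

For a polynomial $p$ on $\mathbb R^{d\times d}$, write $\|p\|=\max_{\|Y\|_2\le1}|p(Y)|$. Let $\Sigma$ be the set of $Y$ with $\|Y\|_2\le1$ that have a repeated singular value. In Steps 1 and 2, $p$ is any nonzero polynomial of degree at most $r$, where $r<d(d-1)$.

**1. Low-Degree Polynomials Cannot Be Small on $\Sigma$.** We claim that
$$\|p\|\le d^{Cd^3}\sup_\Sigma|p| . \tag{6}$$
Let $U,V$ be the singular vector matrices of a maximizer of $|p|$, and put $q(s)=p(U\,\mathrm{diag}(s)\,V^\top)$. Then $\max_{[-1,1]^d}|q|=\|p\|$. Consider the $d(d-1)$ linear forms $\alpha(s)=s_j\pm s_i$ with $i<j$. At any point of $[-1,1]^d$ where one of them vanishes, $|q|\le\sup_\Sigma|p|$.

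Let $u=(1,2,\dots,d)/(2d)$, so that $\frac1{2d}\le\alpha(u)\le1$ for every $\alpha$. Draw $a$ uniformly from $[-\frac1{4d},\frac1{4d}]^d$. The line $a+tu$ meets $\{\alpha=0\}$ at
$$t_\alpha=-\alpha(a)/\alpha(u)\in[-1,1],$$
and the meeting point lies in $[-1,1]^d$.

For $\alpha\ne\alpha'$, the linear form $t_\alpha-t_{\alpha'}$ in $a$ has a coefficient of absolute value at least $1$. Indeed, if the supports of $\alpha$ and $\alpha'$ differ, take a coordinate that lies in only one of them. If the forms are $s_j+s_i$ and $s_j-s_i$, take coordinate $i$. Hence
$$\mathbb P\big(|t_\alpha-t_{\alpha'}|<1/(4d^5)\big)\le d^{-4}.$$
There are at most $d^4/2$ pairs. So with probability at least $1/2$, all the $t_\alpha$ are $1/(4d^5)$-separated.

For such $a$, the polynomial $t\mapsto q(a+tu)$ has degree smaller than the number of nodes $t_\alpha$. Lagrange interpolation at $t=0$ gives
$$|q(a)|\le d^2(4d^5)^{d^2}\sup_\Sigma|p| .$$
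These points $a$ fill at least a fraction $\frac12(4d)^{-d}$ of $[-1,1]^d$. Fact A.1 now gives (6).

**2. A Small-Ball Estimate.** Draw $g_1,\dots,g_{4d}$ independently and uniformly from the unit ball of $\mathbb R^d$. Let $U$ be the product of the reflections $I-2g_jg_j^\top/\|g_j\|_2^2$ over $j\le2d$, and let $V$ be the product over $j>2d$. Draw $\tau$ as in Section 2.3, and put
$$Y_t=U\,\mathrm{diag}(s(\tau,t))\,V^\top .$$
We claim that, for all $\eta>0$,
$$\mathbb P\big(|p(Y_0)|\le\eta\|p\|\big)\le d^{Cd}\eta^{1/(9d^3)} . \tag{7}$$

Let $K$ be the product of the $4d$ unit balls and $[-1,1]^{d-1}$. It has dimension at most $5d^2$. The function
$$f(g,\tau)=p(Y_0)\prod_j\|g_j\|_2^{2r}$$
is a polynomial of degree at most $r(8d+1)\le9d^3$, and $|f|\le|p(Y_0)|$ almost everywhere on $K$.

Every matrix in $\Sigma$ equals $Y_0$ for some unit vectors $g_j$ and some $\tau\in[-1,1]^{d-1}$. To see this, order its singular value decomposition so that the repeated value occupies positions $k$ and $k+1$. Since $d\ge3$, there is a third position. By changing signs of the singular vectors and the diagonal entry in that position, we can make both orthogonal factors have determinant $1$. Each is then a product of an even number, at most $d$, of reflections. Pad this product with pairs of equal reflections.

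By (6), therefore, $\sup_K|f|\ge d^{-Cd^3}\|p\|$. Fact A.1 shows that $\{|f|\le\eta\|p\|\}$ fills at most a fraction $d^C\eta^{1/(9d^3)}$ of $K$. Our pair $(g,\tau)$ is uniform on a subset of $K$ of relative volume $(8d)^{-(d-1)}$. This proves (7).

**3. The Polynomials of a Transformer.** Let $U_0,V_0$ be independent Haar orthogonal matrices of orders $d$ and $N$, and put $X_t=U_0[Y_t,0]V_0^\top$. Both $X_\Delta$ and $X_{-\Delta}$ have law $\nu_{k,\Delta}$. Condition on $U_0,V_0$, and write
$$\Psi(Y)=TF_\theta(U_0[Y,0]V_0^\top),\qquad r=3^L .$$

The network has $2L$ sublayers, each with at most $S$ ReLU gates. Once the signs at all earlier gates are fixed, the inputs to the gates of the next sublayer are polynomials in $Y$. Attention at most triples the degree of the state, and an FC layer does not increase it. So all these polynomials have degree at most $r$.

This describes a decision tree with $2L$ levels. Each internal node branches on the signs of at most $S$ polynomials. Each leaf carries $d^2\le S$ output polynomials, also of degree at most $r$. Since $r<d^2$ and $S\ge d^3>8e$, Fact A.2 shows that a node has at most $S^{2d^2}$ children. The tree therefore contains at most $S^{5Ld^2}$ polynomials.

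Let $\mathcal E$ be the event that $|p(Y_0)|>\sqrt\Delta\,\|p\|$ for every nonzero polynomial $p$ in the tree. By (7),
$$\mathbb P(\mathcal E^c)\le S^{5Ld^2}d^{Cd}\Delta^{1/(18d^3)} . \tag{8}$$

**4. Exchanging Two Eigenvectors.** Put $\kappa=4d^4\sqrt\Delta$. We may assume $\kappa\le1/2$, since otherwise the claimed bound is negative for large $C$. For $|t|\le1/4$ we have $\|Y_t\|_2\le1$, so Markov's inequality gives $|\frac{d}{dt}p(Y_t)|\le4r^2\|p\|$. On $\mathcal E$, every polynomial in the tree thus satisfies
$$|p(Y_{\pm\Delta})-p(Y_0)|\le\kappa|p(Y_0)| .$$
Hence $Y_{-\Delta}$, $Y_0$ and $Y_\Delta$ reach the same leaf, and
$$\|\Psi(Y_{\pm\Delta})-\Psi(Y_0)\|_F\le\kappa\|\Psi(Y_0)\|_F .$$

The inputs $X_{\pm\Delta}$ have the same eigenvectors, with the $k$-th and $(k+1)$-th exchanged. Their targets are therefore at operator distance $1$. There are two cases.

- If $\|\Psi(Y_0)\|_F\le4\sqrt d$, the two outputs are within $8\kappa\sqrt d$ of each other.
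- Otherwise both outputs have Frobenius norm at least $2\sqrt d$, and hence operator norm at least $2$. Both errors are then at least $1$.

In either case the two truncated errors sum to at least $1-8\kappa\sqrt d$. Twice the expected error is therefore at least $1-8\kappa\sqrt d-\mathbb P(\mathcal E^c)$. Together with (8), this proves the theorem. ∎

### B.4 Proof of Theorem 2.3

We may assume that $\Delta\le1$. Since a layer can be the identity, we may also take $L$ to be the least depth allowed.

**1. Directions of the Minors Determine the Eigenvectors.** Let $\hat z_k=z_k/\|z_k\|_2$. A partial derivative of a $k\times k$ minor is zero or, up to sign, a minor of order $k-1$. So each entry of $G_k$ is a fixed bilinear form in $z_k$ and $z_{k-1}$. Consequently $F_0$ is a fixed polynomial function of the unit vectors $\hat z_1,\dots,\hat z_m$.

By Lemma 2.2, $F_0$ lies in the compact set of matrices with singular values in $[1/2,m]$. The polar factor is uniformly continuous on this set. By Lemma 2.1,
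$$E_i=\prod_{j\ne i}\frac{R-jI}{i-j}$$
is a fixed polynomial in that polar factor. Hence there is $\gamma=\gamma(d,\epsilon)>0$ such that, for all $X,X'$ with positive gap,
$$\max_k\|\hat z_k(X)-\hat z_k(X')\|_2\le\gamma\ \Longrightarrow\ \max_i\|E_i(X)-E_i(X')\|_F\le\epsilon/2. \tag{9}$$

**2. Finitely Many Tests.** For each $k\in[m]$, fix a $\gamma/4$-net of the unit sphere containing $\hat z_k$. Let $f_1,\dots,f_J$ be the polynomials $\langle w,z_k\rangle$, where $w$ runs over these nets. Their degrees in $A$ are at most $m$, and $J$ depends only on $d$ and $\epsilon$.

If two unit vectors satisfy $\|z-z'\|_2>\gamma$, the net point $w$ nearest to $(z-z')/\|z-z'\|_2$ satisfies
$$\langle w,z\rangle\ge\gamma/4,\qquad\langle w,z'\rangle\le-\gamma/4. \tag{10}$$
If $\mathrm{gap}(X)\ge\Delta$, all singular values of $T$ are at least $\Delta$, so $\|z_k\|_2\ge\Delta^m$. Put $\beta=4/(\gamma\Delta^m)$ and
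$$y(X)=\big(\mathrm{clip}(\beta f_j(X))\big)_{j\le J}\in[-1,1]^J .$$
By (9) and (10), any two inputs with gap at least $\Delta$ satisfy
$$\|y(X)-y(X')\|_\infty<2\ \Longrightarrow\ \max_i\|E_i(X)-E_i(X')\|_F\le\epsilon/2. \tag{11}$$

**3. The Lookup Table.** For $a\in\{-1,0,1\}^J$, let $\psi_a(y)=\prod_j\sigma(1-|y_j-a_j|)$. These functions form a partition of unity on $[-1,1]^J$. If some input $X_a$ with gap at least $\Delta$ has $\psi_a(y(X_a))>0$, choose one and put $E_{i,a}=E_i(X_a)$. Otherwise put $E_{i,a}=0$. By (11),
$$\Big\|\sum_a\psi_a(y(X))E_{i,a}-E_i(X)\Big\|_F\le\epsilon/2\quad\text{whenever }\mathrm{gap}(X)\ge\Delta .$$
Replace each $\psi_a$ by a one-hidden-layer ReLU network that approximates it on the cube within $3^{-J}\epsilon/2$. The total error is then at most $\epsilon$, and the number of hidden units does not depend on $\Delta$.

**4. Counting Layers.** We use Lemma A.1. Layer $1$ computes $A$. Layers $2,\dots,L-1$ compute all monomials in $A$ of degree at most $3^{L-2}$. The hypothesis on $L$ says exactly that $2\cdot3^{L-2}\ge m$, so each $f_j$ has degree at most two in the registers. The attention of layer $L$ can therefore compute $y(X)$. The FC part of the same layer applies the lookup table. ∎

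### B.5 Proofs of Theorem 2.1 and Propositions 1 and 2

**Theorem 2.1.** The upper bound follows from Theorem 2.3. For the lower bound, fix any width, take $k=1$ in Theorem 2.2, and let $\Delta\to0$. ∎

**Proposition 1.** The polynomials $f_j$ have degree at most $2m=d(d-1)$ in $X$. By (9) and (10), they form a sufficient family.

Conversely, take a finite family of smaller degree and restrict it to matrices $[Y,0]$. By (7), almost surely none of the nonzero restrictions vanishes at $Y_0$. For small $t>0$, the inputs $[Y_t,0]$ and $[Y_{-t},0]$ then give the same signs. With $k=1$, their leading eigenprojectors are at distance $1$. ∎

**Proposition 2.** Let $P$ consist of $I_N$ and zero rows. Denote the first $N$ auxiliary coordinates by $p_1,\dots,p_N$. Their sum provides the constant $1$ in every column. For $a\in[d]$ and $j\in[N]$, the FC part of layer $1$ computes
$$\sigma(x_a+p_j-1)-\sigma(-x_a+p_j-1),$$
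where $x_a$ is the $a$-th data coordinate. Since $\|X\|_2\le1$, this equals $X_{aj}$ in column $j$ and zero elsewhere. In layer $2$, a head with zero scores averages the columns. After scaling by $N$, every column holds all of $X$.

Let $s$ be any affine function of $X$. In layer $3$, a head with $(j,i)$ score $\mathbb 1\{j=1\}\,s$ and value $\mathbb 1\{j=1\}$ outputs $\varphi(s)=e^s/(e^s+N-1)$. We now use finite differences, as in [15]. Since $\varphi$ is smooth and not a polynomial, for each $r$ there is $s_r$ with $\varphi^{(r)}(s_r)\ne0$. For any linear form $\ell$,
$$\frac{1}{t^r\varphi^{(r)}(s_r)}\sum_{j=0}^r(-1)^{r-j}\binom rj\varphi\big(s_r+jt\,\ell(X)\big)\longrightarrow\ell(X)^r\qquad(t\to0),$$
uniformly on $\|X\|_2\le1$.

Each $f_j$ is a fixed linear combination of powers of linear forms. So a fixed number of heads approximates all the $f_j$ arbitrarily well. The FC part of layer $3$ applies $\mathrm{clip}(\beta\,\cdot)$, and the FC part of layer $4$ applies the lookup table built for accuracy $\epsilon/2$. For each $\Delta$, a small enough $t$ gives error at most $\epsilon$. The width depends on neither $t$ nor $\Delta$. ∎

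### B.6 Proof of Theorem 3.1

We need two lemmas. The first performs division by quantities of unknown scale.

**Lemma B.1.** *Let $y_0>0$, $J\ge1$ and $\beta\ge2d^{2J}/y_0$. Suppose that registers $x,y$ satisfy $y\ge y_0$ and $x^2\le y$. Then $O(J)$ layers of width $O(d)$ compute $\rho=x/\sqrt y$ within $d^{-J}$. The weights depend on $y_0$ only through $\beta$.*

*Proof.* Let $\phi(t)=t|t|=t\sigma(t)+t\sigma(-t)$. This function is increasing, and $|\phi(a)-\phi(b)|\ge(a-b)^2/2$. Define
$$\chi(t)=\mathrm{clip}\big(\beta(\phi(x)-y\phi(t))\big)=\mathrm{clip}\big(\beta y(\phi(\rho)-\phi(t))\big).$$
Then $\chi(t)$ has the sign of $\rho-t$, and equals $\pm1$ when $|\rho-t|\ge d^{-J}$.

Suppose that $|\rho-q|\le w$, where $w\ge d^{1-J}$. Put $u=d(\rho-q)/w\in[-d,d]$ and
$$q'=q+\frac w{2d}\sum_{j=-d}^d\chi(q+jw/d).$$
The $j$-th summand equals $\mathrm{clip}(u-j)$ except for at most two values of $j$, where the two differ by at most $1$. Also $\sum_{j=-d}^d\mathrm{clip}(u-j)=2u$, since this holds at the integers of $[-d,d]$ and both sides are linear in between. Hence $|\rho-q'|\le w/d$.

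Start from $q=0$ and $w=1$, and repeat $J$ times. By Lemma A.1, each round takes $O(1)$ layers of width $O(d)$. ∎

The second lemma adapts the Gaussian contraction technique used in tensor decomposition [16].

**Lemma B.2.** *There are at most $d^C$ symmetric matrices $Z_t$, with $\|Z_t\|_F\le d^C$, that have the following property. For every orthonormal basis $v_1,\dots,v_d$ and every $i$, some $t$ satisfies $v_i^\top Z_tv_i\ge4$ and $|v_j^\top Z_tv_j|\le1$ for all $j\ne i$.*

*Proof.* By reordering the basis, it suffices to treat $i=1$. Let $b=\sqrt{8\log(4d)}$ and $Z=(\Gamma+\Gamma^\top)/(2b)$, where $\Gamma$ has i.i.d. standard Gaussian entries. For a fixed basis, the numbers $v_j^\top Zv_j$ are i.i.d. centered Gaussians of variance $b^{-2}$. Each exceeds $1/2$ in absolute value with probability at most $1/(2d)$, and exceeds $5$ with probability at least $d^{-C}$.

So with probability at least $d^{-C}$, the first is at least $5$ and all the others are at most $1/2$ in absolute value. Since $\mathbb E\|Z\|_F^2\le d^2$, we may also require $\|Z\|_F\le\Lambda:=d^{C'}$, for a large constant $C'$, at the cost of halving this probability.

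Take a $1/(4\Lambda)$-net of the orthogonal group in operator norm, of cardinality at most $\exp(Cd^2\log d)$. By a union bound, some list of $d^C$ samples contains a successful one for every net point. Discard the samples of norm above $\Lambda$. Passing from a net point to a nearby basis changes each $v_j^\top Zv_j$ by at most $1/2$. ∎

We now construct the network. Put $\kappa=\epsilon^2/100$ and $\gamma=\kappa d^{-C_0}$, where the constant $C_0$ is chosen last. The constants in the error bounds $d^C\gamma$ below do not depend on $C_0$.

**1. The Polynomials $e_k$ and $G_k$.** Compute $T$ and $T^\top T$ in $O(1)$ layers. For $y=0,\dots,m$ in parallel, compute the determinant and all cofactors of $yI+T^\top T$. By Fact A.3, each is an entry of a product of $O(m)$ matrices of order $d^C$. One layer multiplies such matrices in groups of three, so this takes $\log_3m+O(1)$ layers of width $d^C$. Multiplication by $T$ and a fixed linear interpolation in (4) then give all $e_k$ and $G_k$ exactly.

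**2. The Polar Factor.** For $0\le k\le m$ we have $e_k\ge\Delta^{2m}$. Apply Lemma B.1 in parallel, with $y_0=\Delta^{8m}$, to the pairs
$$(x,y)=\big((G_k)_{ab},\ e_{k-1}e_k\big)\qquad\text{and}\qquad(x,y)=\big(e_{k-1}e_{k+1},\ e_k^4\big).$$
They satisfy $x^2\le y$ by Lemma 2.2 and Newton's inequalities. Accuracy $\eta$ in these ratios yields a matrix $\tilde F$ with $\|\tilde F-F\|_2\le d^C\eta$.

The Newton–Schulz map acts on singular values by $s\mapsto s'=s(3-s^2)/2$. For $s\in[0,1]$, we have $s'\in[0,1]$ and
$$1-s'^2=\tfrac14(1-s^2)^2(4-s^2)\le(1-s^2)^2 .$$
The singular values of $F/6$ lie in $[1/15,5/6]$. So $J_0=\lceil\log_2(225\log(2/\gamma))\rceil$ steps from $F/6$ come within $\gamma/2$ of $O$.

The map preserves the operator-norm unit ball and is $3$-Lipschitz on it. Also $3^{J_0}\le C/\gamma$. Take $\eta=(\gamma/d)^C$ and run the same $J_0$ steps from $\tilde F/6$, one per layer. The result $\tilde O$ satisfies
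$$\|\tilde O\|_2\le1,\qquad\|\tilde O-O\|_2\le\gamma .$$

**3. Candidate Projectors.** Substitute $\tilde O$ into (1), using each $Z_t$ of Lemma B.2. This gives a matrix $\tilde R$ and symmetric matrices $\tilde Z_t$ with
$$\|\tilde R-R\|_F\le d^C\gamma,\qquad\Big\|\tilde Z_t-\sum_j\langle E_j,Z_t\rangle E_j\Big\|_F\le d^C\gamma .$$
Let $q$ be the least power of two with $q\ge\log(1/\gamma)$, and define
$$Y_t=\frac{(I+\tilde Z_t^2)^q}{\mathrm{tr}\,(I+\tilde Z_t^2)^q}.$$
Each $Y_t$ is positive semidefinite with trace $1$. The numerator takes $\log_2q+O(1)$ layers by repeated squaring, and the denominator is at least $1$. Lemma B.1 gives $\tilde Y_t$ with $\|\tilde Y_t-Y_t\|_F\le\gamma$.

Fix $i$, and let $t_i$ be an index supplied by Lemma B.2. For large $C_0$, the matrix $\tilde Z_{t_i}$ has one eigenvalue at least $3$, and its other eigenvalues lie in $[-3/2,3/2]$. By the Davis–Kahan theorem, its leading eigenprojector is within $d^C\gamma$ of $E_i$. The leading eigenvalue of $I+\tilde Z_{t_i}^2$ exceeds the others by a factor of at least $3$. Since $3^{-q}\le\gamma$, we get
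$$\|Y_{t_i}-E_i\|_F\le d^C\gamma. \tag{12}$$

**4. Selecting among the Candidates.** Define the score $\zeta_{it}=\langle(R-iI)^2,Y_t\rangle$. Since $(R-iI)^2\succeq I-E_i$ and $\|Y_t\|_F\le1$,
$$\zeta_{it}\ge1-\langle E_i,Y_t\rangle\ge\tfrac12\|Y_t-E_i\|_F^2. \tag{13}$$
Since $(R-iI)E_i=0$, (12) gives $\zeta_{it_i}\le d^C\gamma$. From $\tilde R$ and $\tilde Y_t$, the network computes scores $\tilde\zeta_{it}$ with $|\tilde\zeta_{it}-\zeta_{it}|\le d^C\gamma$. Choose $C_0$ so that both bounds are at most $\kappa/2$.

Put $\omega_{it}=\sigma(2-\tilde\zeta_{it}/\kappa)$. Then $\omega_{it_i}\ge1$. Moreover, $\omega_{it}>0$ implies $\zeta_{it}\le5\kappa/2$, and so $\|Y_t-E_i\|_F\le\epsilon/4$ by (13). Therefore
$$\Big\|\frac{\sum_t\omega_{it}\tilde Y_t}{\sum_t\omega_{it}}-E_i\Big\|_F\le\frac\epsilon4+\gamma .$$
The denominator is at least $1$, and the entries of the quotient are at most $2$ in absolute value. After rescaling by $2$, Lemma B.1 computes the quotient within $\gamma$ in Frobenius norm. This is the $i$-th output, and its error is at most $\epsilon$.

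**5. Counting Layers.** Step 1 takes at most $2\log_3d+O(1)$ layers. Lemma B.1 is used three times in sequence, each time with accuracy $(\epsilon/d)^C$. Each use takes $O(1+\log(1/\epsilon)/\log d)$ layers, and $\beta\ge(d/\epsilon)^C\Delta^{-8m}$ suffices for all three. The iterations in Steps 2 and 3 take $O(\log\log(d/\epsilon))$ layers. Everything else takes $O(1)$ layers. Registers are overwritten as the computation proceeds, so the width is at most $d^C$. ∎

### B.7 Proof of Theorem 3.2

Almost surely, the smallest gap in the training set is positive. By Theorem 3.1 with $\beta$ large enough, the infimum in (3) is at most $n\sqrt d\,\epsilon\le1/n$. Hence every ERM solution has loss at most $2/n$ on each training instance.

We bound the VC dimension of the sets $\Omega_\theta=\{X:\mathcal L(\theta;X)>2/n\}$ by the method of [2]. The architecture has $L\le C\log(dn)$ layers and $p\le d^CL$ parameters. Suppose that $h\ge p$ inputs are shattered, and regard the computation on these inputs as a function of $\theta$.

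Once the signs at all earlier gates are fixed, the state is polynomial in $\theta$. A layer raises its degree from $a$ to at most $3a+5$. So all gate inputs have degree at most $3^{L+2}$, and so do the $h$ final tests
$$\sum_i\|TF_\theta(X)_i-E_i(X)\|_F^2-4/n^2 .$$
Apply Fact A.2 to each of the $2L$ sublayers and then to the final tests. This gives
$$2^h\le\big(8e\,3^{L+2}hS\big)^{p(2L+1)} .$$
Hence $h\le CpL\,(L+\log(pS))\le d^C\log^3(nN)$.

The set $\Omega_{\hat\theta}$ contains no training instance. By Fact A.4, with probability at least $1-\xi$,
$$\mathcal D(\Omega_{\hat\theta})\le\frac{d^C\log^4(nN)+C\log(1/\xi)}n .$$
Finally, $\mathbb E\,\mathcal L(\hat\theta;X)\le2/n+\mathcal D(\Omega_{\hat\theta})$. ∎

## References

1. Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians: provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.
2. P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
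3. M. Ben-Or, D. Kozen and J. Reif. The complexity of elementary algebra and geometry. *J. Comput. System Sci.* 32, 1986.
4. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
5. Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya* 7, 1973.
6. L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
7. I. Diakonikolas, C. Tzamos and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008.
8. M. Domokos. Discriminant of symmetric matrices as a sum of squares and the orthogonal group. arXiv:1003.0475.
9. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
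10. Y. He, Y. Cao, H.-Y. Chen, D. Wu, J. Fan and H. Liu. Learning spectral methods by Transformers. arXiv:2501.01312.
11. N. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.
12. A. Hoger and D. Carlson. Determination of the stretch and rotation in the polar decomposition of the deformation gradient. *Quart. Appl. Math.* 42, 1984.
13. Z. Lai, L.-H. Lim and Y. Liu. Attention is a smoothed cubic spline. arXiv:2408.09624.
14. P. Lax. On the discriminant of real symmetric matrices. *Comm. Pure Appl. Math.* 51, 1998.
15. M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
16. T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
17. M. Mahajan and V. Vinay. Determinant: combinatorics, algorithms, and complexity. *Chicago J. Theoret. Comput. Sci.*, 1997.
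18. R. Maulen-Soto and C. Boyer. Attention-based PCA. arXiv:2605.18315.
19. C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
20. L. Wu, C. Zhang and Y. Cao. Looped Transformers with layer normalization provably learn the power method. arXiv:2606.00605.
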